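# Leaky ReLU Networks Have Sub-Optimal Minima on Every Large Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaky ReLU network with one hidden layer and hinge loss has no sub-optimal local minima on balanced, linearly separable data. We show that no hypothesis on the geometry of the data can extend this theorem to all deeper networks. One fixed list of four hidden widths produces a sub-optimal local minimum on **every** separable data set with at least $2^{15}$ points per class, and this minimum is barely better than a constant predictor. With a wider first layer the same holds for arbitrary data. For affinely independent inputs we find the exact depth at which such minima first occur: two hidden layers in general, and three if all layers must be arbitrarily wide. The proofs use the kinks of the nonlinearity to hold the hidden features in a rigid configuration.

## 1 Introduction

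Sub-optimal minima of piecewise linear networks usually receive one of two explanations. Either neurons die, so that the network ignores part of the data, or the network imitates a linear model that cannot fit the data. Leaky nonlinearities remove the first cause and separable data remove the second. With one hidden layer nothing else can go wrong.

**Theorem A** (Laurent & von Brecht, 2018, Theorem 5). *Consider the hinge loss of a leaky ReLU network with one hidden layer. If the data are linearly separable and the two classes have equal weight, then all local minima are global.*

We ask how far this theorem extends in depth. One might hope to keep it by demanding more of the data, such as a large margin, Gaussian clusters or orthonormal inputs. Our first result rules out all such hypotheses at once.

**Main Result 1.** *There is a fixed list of four hidden widths for which the loss has a sub-optimal local minimum on every linearly separable data set with at least $2^{15}$ distinct points in each class.*

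For $N$ points in balanced classes, the loss at this minimum exceeds $1-2^{16}/N$. The best constant predictor has loss one and the global minimum is zero. If the first layer has width $2N$, separability is not needed.

Affinely independent inputs are especially favorable, since the first layer can move each data point separately. For them we locate the transition exactly.

**Main Result 2.** *For balanced, affinely independent inputs, sub-optimal minima can occur with two hidden layers, but never if the first has width at least $2N$. With three hidden layers they can occur with all layers arbitrarily wide.*

The closest earlier constructions are those of Yun et al. (2019), He et al. (2020), Liu (2021) and Christof & Kowalczyk (2024). They cover large classes of data and losses, but all assume that an affine model cannot fit the data, and they obtain their minima from optimal affine fits. For the hinge loss on separable data such fits have zero loss. Ding et al. (2019) treat smooth activations by choosing the targets to suit the inputs. For plain ReLUs, dead neurons give sub-optimal minima directly (Liang et al., 2018). On the positive side, Gori & Tesi (1992) and Brutzkus et al. (2018) proved precursors of Theorem A.

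Several ingredients come from elsewhere. Treating features as free variables is the unconstrained features model of Mixon et al. (2020). The use of parity against low-order features goes back to Minsky & Papert (1969). Obtaining rigidity from one-sided constraints is the idea behind tensegrity frameworks (Roth & Whiteley, 1981). We add layers in their linear regime as He et al. (2020) do. All proofs appear in the appendix.

## 2 Global Structure with Free Features

Fix $0<\alpha<1$, and write $\sigma_\alpha(t)=\max(t,\alpha t)$ and $\sigma(t)=\max(t,0)$. The data are $N$ distinct points $x^{(i)}\in\mathbb R^d$ with labels $y^{(i)}=\pm1$. The smaller class has $N_{\min}$ points. A fully connected network with biases, nonlinearity $\sigma_\alpha$, hidden widths $d_1,\dots,d_L$ and affine scalar output $\hat y$ has loss

$$\mathcal L=\frac1N\sum_i\sigma\big(1-y^{(i)}\hat y^{(i)}\big).$$

The best constant predictor has loss $2N_{\min}/N$. As in Theorem A, local minima need not be strict. Throughout, $C$ denotes a sufficiently large absolute constant.

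### 2.1 Minima of the head

Split the network into a front end, which produces features $z^{(i)}\in\mathbb R^n$, and a *head* $F_\theta:\mathbb R^n\to\mathbb R$. Regarding the features as independent variables gives

$$\mathcal H(Z,\theta)=\frac1N\sum_i\sigma\big(1-y^{(i)}F_\theta(z^{(i)})\big).$$

The inputs no longer appear. A local minimum of $\mathcal H$ therefore gives a local minimum for any front end that can produce its features and depends continuously on its parameters.

**Theorem 1 (Deep Heads).** *Let $n\ge51$ and $N_{\min}\ge2^{15}$. Let the head have two hidden layers, of widths at least $Cn$ and $C$. Then $\mathcal H$ has a local minimum whose value is positive and exceeds $(2N_{\min}-2^{16})/N$. Its features take $2^{15}$ distinct values, each used by a single class.*

One hidden layer suffices if the sample is large compared with the feature dimension.

**Theorem 2 (Shallow Heads).** *Let $n\ge1203$ and $N_{\min}\ge n^C$. Let the head have one hidden layer, of width at least $n^C$. Then $\mathcal H$ has a local minimum with positive value.*

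Some restriction on the feature dimension is necessary here.

**Theorem 3 (Shallow Heads with Wide Features).** *Let the classes be balanced and $n\ge2N$. For a head with one hidden layer of any width, every local minimum of $\mathcal H$ has value zero.*

### 2.2 Minima of the full network

**Corollary 1 (Arbitrary Data).** *Let $N_{\min}\ge2^{15}$ and $L\ge4$, and suppose that*

$$d_1\ge2N,\qquad d_2\ge51,\qquad d_3\ge Cd_2,\qquad d_4\ge C.$$

*Then $\min\mathcal L=0$, yet $\mathcal L$ has a local minimum whose value is positive and exceeds $(2N_{\min}-2^{16})/N$. For linearly separable data, the condition on $d_1$ may be replaced by $d_1\ge2^{16}$.*

Affinely independent inputs are separable, so Theorem A settles $L=1$ for them. The next corollary treats greater depths.

**Corollary 2 (Independent Data).** *Let the inputs be affinely independent and the classes balanced.*

1. *If $L=2$ and $d_1\ge2N$, then every local minimum is global.*
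2. *If $L\ge2$, $d_1\ge1203$ and $\min(N/2,d_2)\ge d_1^C$, then a sub-optimal local minimum exists.*
3. *If $L\ge3$, $N\ge2^{16}$, $d_1\ge51$, $d_2\ge Cd_1$ and $d_3\ge C$, then a sub-optimal local minimum exists.*

## 3 Rigidity Analysis

We place the features so that the label is a parity function, while all nearby heads compute polynomials of lower degree. Changing the head alone then cannot help. Moving the features can help at second order, so we make every relevant motion costly at first order.

The two constructions run in parallel:

- **Deep case** (Theorem 1): $r=3$.
- **Shallow case** (Theorem 2): $r=5(\lceil\log_2n\rceil+4)$.

In both cases put $m=4r$. The hypotheses on $n$ give $n+1\ge4(m+1)$.

### 3.1 Sites

Identify $\mathbb R^n$ with the hyperplane $\{z_0=1\}$ in $\mathbb R^{1+n}$, so that affine functions become linear functionals. A *site* is a pair $s=(\xi,\eta)\in I:=\{\pm1\}^3\times\{\pm1\}^m$. Its position and label are

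$$p_s=(1,\xi)\otimes(1,\eta)\quad\text{(padded with zeros)},\qquad \chi(s)=\eta_1\cdots\eta_m.$$

Write $\chi_J=\prod_{l\in J}\eta_l$. A *fiber* is the set of sites with a given $\xi$. Let $P_k$ be the space of functions on $I$ whose restriction to each fiber is a polynomial of degree at most $k$ in $\eta$. We use the same notation coordinatewise for vectors and functionals. Orthogonality of monomials gives

$$\sum_s\chi(s)g(s)=0\qquad\text{for all }g\in P_{4r-1}.\tag{1}$$

Partition $[m]$ into blocks $J_1,\dots,J_4$ of size $r$, and let $\mathcal J$ consist of the sixteen unions of blocks. Let $D$ be the set of sites at which all four $\chi_{J_t}$ equal one. It contains one site in sixteen, and $\chi=1$ on $D$. At our minimum the head will output

$$f:=\chi-16\cdot\mathbf 1_D=-\sum_{J\in\mathcal J,\ J\ne[m]}\chi_J.\tag{2}$$

Sites in $D$ then have loss $16$, and all other sites lie exactly on the margin.

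### 3.2 Walls

Choose distinct indices $a,b,j,k\in[m]$, fix all other coordinates of $\eta$, and impose one of the two relations $\eta_j=\pm\eta_k$. In the shallow case also impose one of the relations $\eta_a=\pm\eta_b$. Call the resulting set $R$. It is the vertex set of a parallelepiped in the deep case and of a parallelogram in the shallow case.

A *contact set* is a product $K=\Phi\times R$, where $\Phi$ is a square face of $\{\pm1\}^3$. We use all contact sets. On $K$ the label is $\pm\eta_a\eta_b$ in the deep case and is constant in the shallow case. Let $\varepsilon_K$ be the product of the two coordinates of $\xi$ that vary on $\Phi$.

**Lemma 1 (Walls).** *Each contact set $K$ has a family $W_K$ of at most $8(n+1)$ linear functionals with the following properties.*

1. *The family sums to zero and spans the annihilator of $\{p_s:s\in K\}$.*
2. *Each $\psi\in W_K$ vanishes at no site outside $K$.*
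3. *Let $\varepsilon_\psi(s)$ equal $\operatorname{sign}\psi(p_s)$ off $K$ and $\varepsilon_K(s)$ on $K$. Then $\varepsilon_\psi\in P_{3r-3}$ in the deep case and $\varepsilon_\psi\in P_{3r-1}$ in the shallow case.*

Each wall will be the pre-activation of a neuron. Primes denote perturbed objects, and $o(1)$ denotes a quantity that tends to zero with the perturbation. A perturbed wall charges a site $s\in K$ the nonnegative amount

$$c_\psi(s):=|\psi'(p'_s)|-\varepsilon_K(s)\,\psi'(p'_s).$$

Each charge is one-sided, but together they control both sides.

**Lemma 2 (Locking).** *With all sums taken over $K$, $\psi\in W_K$ and $s\in K$,*

$$\sum c_\psi(s)=(1+o(1))\,\mathcal A,\qquad\text{where }\ \mathcal A:=\sum|\psi'(p'_s)|.$$

### 3.3 Motions of the features

Write $p'_s=p_s+X(s)$ with $X(s)\in\{z_0=0\}$. Let $\|X\|$ be the Euclidean distance from $X$ to the displacements in $P_1$. Those displacements will turn out to be harmless.

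For a two-dimensional face $Q$ of $R$ (so $Q=R$ in the shallow case), let $\Delta_{\xi,Q}X$ be the alternating sum of $X$ around $\{\xi\}\times Q$. Define the seminorm

$$w(X):=\sum_{K=\Phi\times R}\ \sum_{\psi\in W_K}\ \sum_{\xi\in\Phi}\ \sum_Q\big|\psi(\Delta_{\xi,Q}X)\big|.$$

Alternating sums annihilate $P_1$, so $\Delta X=\Delta p'$ and $|\Delta X|=O(\|X\|)$. Each vertex of $R$ lies in at most three faces. Replacing $\psi$ by $\psi'$ therefore gives

$$w(X)\le3\mathcal A+o(1)\|X\|.\tag{3}$$

On each fiber we use adapted coordinates. Extend the vectors $(1,\xi)\otimes e_l$, $0\le l\le m$, to a basis by adding vectors from $\{z_0=0\}$. In this basis $p_s=(1,\eta)$, with the convention $\eta_l=0$ for $m<l\le n$.

**Lemma 3 (Motions Allowed by the Walls).** *If $w(X)=0$, then on each fiber*

$$X=X^{\rm aff}+\langle q,\eta\rangle\,\eta+\chi\,Y,$$

*where $X^{\rm aff}$ is affine, $q\in\mathbb R^m$, and $Y$ has degree at most two. In the deep case $Y=0$.*

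The term involving $q$ is an infinitesimal projective motion. The term $\chi Y$ moves one class relative to the other. The sites on the margin stop both motions. To express this, put

$$\Pi:=\{\pi\in P_{r-1}:\pi=0\text{ on }D\}.$$

**Lemma 4 (Motions Stopped by the Margin).** *There is a field of linear functionals $A\in P_{3r-1}$ with $A(s)p_s=f(s)$ for which the forms*

$$\Lambda_\pi(X):=\sum_s\pi(s)\chi(s)\,A(s)X(s)$$

*have the following properties.*

1. *If $w(X)=0$, then $\Lambda_1(X)=0$.*
2. *If $w(X)=0$ and $\Lambda_\pi(X)=0$ for all $\pi\in\Pi$, then $X\in P_1$.*

### 3.4 The head

The next lemma realizes these objects in a network. Its formula holds under perturbations of all parameters, including those of unused neurons.

**Lemma 5 (Realization).** *Let $M>0$, and let the head have widths as in Theorem 1 or Theorem 2, according to the case. There are parameters $\theta$ such that, for all $(p',\theta')$ near $(p,\theta)$,*

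$$F_{\theta'}(p'_s)=A'(s)p'_s-\sum_{K\ni s}\ \sum_{\psi\in W_K}g'_\psi(s)\,c_\psi(s).\tag{4}$$

*Here $A'\in P_{3r-1}$. The quantities $A'$, $\psi'$ and $g'_\psi(s)$ depend continuously on $\theta'$, and at $\theta'=\theta$ they equal $A$, $\psi$ and $M\chi(s)$.*

**Theorem 4 (Rigid Minima).** *Give each site a mass $\mu_s$, equal to $\mu>0$ on $D$ and larger than $\mu$ elsewhere. For a suitable $M$, the point $(p,\theta)$ is a local minimum of*

$$H(p',\theta')=\sum_s\mu_s\,\sigma\big(1-\chi(s)F_{\theta'}(p'_s)\big),$$

*with value $\mu|I|$.*

Theorems 1 and 2 follow by distributing the data among the sites.

## 4 Conclusion

Theorem A depends on its architecture in an essential way. Separability survives a leaky layer only for some choices of weights, and later layers can lock the features in a position where it has been lost. This requires neither dead neurons nor difficult data. For independent inputs, a wide first layer extends the theorem by exactly one hidden layer.

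These results concern the existence of minima, and we make no claim about how often training reaches them. The constants are large, especially in Theorem 2, and both constructions use a layer wider than its predecessor. We leave open the case of constant width, and the range of first-layer widths between $N^{1/C}$ and $2N$ at depth two.

# Appendix: Proofs of Lemmas and Theorems

Equations and auxiliary lemmas in the appendix are numbered from 100. Theorem A is the only outside result used. It enters only through Theorem 3.

## Proofs for Section 2: Global Structure with Free Features

**Proof of Theorems 1 and 2.** We deduce both from Theorem 4. In the deep case $|I|=2^{15}$, and in the shallow case $|I|\le2^{103}n^{20}$. In both cases, therefore, $k:=\lfloor2N_{\min}/|I|\rfloor\ge2$.

Each label has $|I|/2$ sites. Assign every data point to a site with its own label, placing exactly $k-1$ points at each site of $D$ and at least $k$ at every other site. The resulting masses satisfy the hypothesis of Theorem 4 with $\mu=(k-1)/N$.

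After a perturbation, points assigned to the same site may have different features. At each site select one with the smallest loss and call its feature $p'_s$. For all small perturbations,

$$\mathcal H(Z',\theta')\ge H(p',\theta')\ge\mu|I|=\mathcal H(Z,\theta).$$

Finally, $\mu|I|$ is positive and exceeds $(2N_{\min}-2|I|)/N$. ∎

**Proof of Theorem 3.** Consider a local minimum, and write the head as

$$F(z)=c+\sum_jv_j\sigma_\alpha(\langle w_j,z\rangle+b_j).$$

For $u\in\mathbb R^n$, make the replacements

$$z^{(i)}\to z^{(i)}+y^{(i)}u,\qquad b_j\to b_j+\operatorname{sign}(v_j)\langle w_j,u\rangle.$$

The pre-activation of neuron $j$ at point $i$ changes by

$$\delta_{ij}=(y^{(i)}+\operatorname{sign}v_j)\langle w_j,u\rangle.$$

This vanishes if $y^{(i)}v_j<0$. Otherwise $y^{(i)}v_j\sigma_\alpha$ is convex. Let $\lambda_{ij}$ be a subgradient of $\sigma_\alpha$ at the original pre-activation. The change in the margin $y^{(i)}F(z^{(i)})$ is then at least

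$$\sum_jy^{(i)}v_j\lambda_{ij}\delta_{ij},$$

which is a linear form in $u$.

The common kernel of these $N$ forms has dimension at least $n-N\ge N$. It therefore contains arbitrarily small vectors $u$ outside the span of the differences $z^{(i)}-z^{(1)}$. For such a $u$ no margin decreases, so the new point is again a local minimum with the same value.

Some affine function vanishes at all the old features and increases by one along $u$. At the new features it equals $y^{(i)}$, so they are linearly separable. Theorem A, applied with these features fixed, shows that the value is zero. ∎

**Proof of Corollary 1.** Choose a linear function $t$ taking distinct values on the inputs, and divide the inputs into $G$ groups that are consecutive in $t$. For $a<b$ in a gap between groups, the function

$$\sigma_\alpha(t-a)-\sigma_\alpha(t-b)$$

equals $\alpha(b-a)$ to the left of the gap and $b-a$ to the right. Hence, with $2(G-1)$ neurons in the first layer, the second-layer pre-activations can be arbitrary functions that are constant on groups. The same holds for the second-layer features, since $\sigma_\alpha$ is a bijection.

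Taking $G=N$ realizes the features of Theorem 1 with $n=d_2$. For separable data, choose $t$ to separate the classes as well. The function $\mathcal H$ is invariant under permutations within a class, so we may take the points that share a feature to be consecutive. Then $G=2^{15}$ suffices.

Use layers three and four as the head. If further layers are present, let one neuron in each carry the head's output plus a large constant, and give the other neurons pre-activation one. Subtract the constant at the output. For nearby parameters all these pre-activations remain positive on the data, so the added layers only perturb the head's output weights and bias.

Locally, $\mathcal L$ is thus $\mathcal H$ composed with a continuous map, and we have a local minimum. To attain zero loss, let one second-layer feature equal $y^{(i)}+2$ and carry it to the output in the same way. ∎

**Proof of Corollary 2.** For affinely independent inputs, the map from first-layer parameters to features is a linear surjection followed by a homeomorphism. It is therefore continuous, open and onto.

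By openness, a local minimum of $\mathcal L$ gives a local minimum of $\mathcal H$. Theorem 3 then proves (1). Surjectivity and continuity give (2) and (3) from Theorems 2 and 1, respectively. Additional layers and zero loss are handled as in Corollary 1. ∎

## Proofs for Section 3: Rigidity Analysis

**Proof of Lemma 1.** The set $R$ fixes $m-4\ge2(r+1)$ coordinates. Choose disjoint sets $U,V$ of $r+1$ fixed coordinates each. Let $u(\eta)$ and $v(\eta)$ count the coordinates in $U$ and $V$, respectively, that differ from their prescribed values. Both are affine functions with values in $\{0,\dots,B-1\}$, where $B=r+2$.

Combine the remaining equations defining $K$, including $\xi\in\Phi$, with rapidly increasing integer coefficients. This gives an integer-valued affine function $\tau(\xi,\eta)$ that vanishes exactly when they all hold. It does not involve the coordinates in $U\cup V$. In the deep case it does not involve $\eta_a$ or $\eta_b$ either. We have $K=\{u=v=\tau=0\}$.

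Suppose that $\xi_1,\xi_2$ are the coordinates varying on $\Phi$. For $\gamma,\rho\in\{\pm1\}$ put $t_\gamma=(\xi_1-\gamma\xi_2)/2$ and

$$\psi_{\gamma,\rho}=\gamma(u-Bv)+\rho\,(B^2t_\gamma u+B^3\tau).$$

This expression is affine in $\xi$ and in $\eta$ separately, so it defines a linear functional of $p_s$. We take its coefficients on the padded coordinates to be zero. The four functionals sum to zero and are integer-valued on the sites. Their signs are as follows.

- If $\tau\ne0$, the sign is that of $\rho\tau$, because the other terms total at most $B^3-1$ in absolute value.
- If $\tau=0$ and $t_\gamma=0$, then $\varepsilon_K=\gamma$. For $v>0$ the sign is $-\gamma$. For $v=0$ the value is $\varepsilon_Ku$.
- If $\tau=0$ and $t_\gamma\ne0$, then $\varepsilon_K=-\gamma$. For $u>0$ the sign is $\rho t_\gamma$, since $B^2-1>B(B-1)$. For $u=0$ the value is $\varepsilon_KBv$.

The zero set is therefore exactly $K$. Extend the sign by $\varepsilon_K$ on $K$. On fibers with $t_\gamma=0$ the extended sign is independent of $\eta_U$, and on the other fibers it is independent of $\eta_V$. On each fiber it thus depends on at most $m-(r+1)=3r-1$ coordinates. In the deep case it also ignores $\eta_a$ and $\eta_b$, leaving at most $3r-3$.

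Take a basis of the annihilator of $\{p_s:s\in K\}$, scaled so that each member $\phi$ satisfies $|\phi(p_s)|<1$ at all sites. Let $W_K$ be the family of all $\psi_{\gamma,\rho}\pm\phi$. These functionals have the signs just computed, sum to zero and span the annihilator. ∎

**Proof of Lemma 2.** Fix $K$ and let $\mathcal A_K$ be its contribution to $\mathcal A$. Choose $K_0\subset K$ indexing a basis of $\operatorname{span}\{p_s:s\in K\}$, and choose a complement $E$ of this span. For small perturbations, $E$ is still a complement of the span of the $p'_s$ with $s\in K_0$. Since $\sum_{s\in K}\varepsilon_K(s)p_s=0$, we may write

$$\sum_{s\in K}\varepsilon_K(s)p'_s=\sum_{s\in K_0}\beta_sp'_s+\nu,\qquad\beta_s=o(1),\quad\nu\in E.\tag{100}$$

Applying each $\psi'$ gives $\sum_\psi|\psi'(\nu)|\le2\mathcal A_K$. The walls have no common nonzero root in $E$. By compactness of the unit sphere of $E$, it follows that $|\nu|=O(\mathcal A_K)$.

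Now apply $\sum_\psi\psi'$ to (100). The first term on the right contributes $o(1)\mathcal A_K$, because $\beta_s=o(1)$. So does the second, because $\sum_\psi\psi'\to\sum_\psi\psi=0$. Hence

$$\sum_{\psi\in W_K}\sum_{s\in K}\varepsilon_K(s)\psi'(p'_s)=o(1)\mathcal A_K.$$

Summing over $K$ proves the lemma. ∎

**Proof of Lemma 3.** Fix $\xi$. By Lemma 1, for every face $\Phi$ containing $\xi$ the vector $\Delta_{\xi,Q}X$ lies in

$$\operatorname{span}\{(1,\zeta):\zeta\in\Phi\}\otimes\operatorname{span}\{(1,\eta):\eta\in R\}.$$

For the three such faces, the first factors intersect in the line through $(1,\xi)$. Also, $\Delta_{\xi,Q}X$ has zeroth coordinate zero. In adapted coordinates it therefore lies in the direction space of $R$. We use two consequences:

- **(a)** Its coordinates outside $\{a,b,j,k\}$ vanish.
- **(b)** If $R$ imposes $\eta_j=\eta_k$, its coordinates $j$ and $k$ agree.

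*Deep case.* Given $l$ and distinct $a,b\ne l$, choose $j,k$ different from $l$. By (a), every mixed difference of $X_l$ in $\eta_a,\eta_b$ vanishes. So no monomial of $X_l$ contains two variables other than $\eta_l$. Thus

$$X_l=\text{affine}+\eta_l\sum_{a\ne l}q_{la}\eta_a,\tag{101}$$

where the last term is absent for $l>m$.

Take the face $Q$ parametrized by $\eta_j=\eta_k=t$ and $\eta_a=t'$. The alternating sum extracts a fixed multiple of the coefficient of $tt'$, so (b) gives $q_{ja}=q_{ka}$. Call this common value $q_a$. Since $\eta_l^2=1$ for $l\le m$, we obtain $X=\text{affine}+\langle q,\eta\rangle\eta$.

*Shallow case.* Restrict $X_l$ to one parity class, and fix $\eta_l$ as well if $l\le m$. Index the remaining points by the even set $S$ of coordinates in which they differ from a base point. Let $g(S)$ be the value of $X_l$ minus its value at the base point. By (a),

$$g(S\cup P\cup P')=g(S\cup P)+g(S\cup P')-g(S)$$

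whenever $P,P'$ are disjoint pairs outside $S$. Hence $g$ is determined by its values $g_{jk}$ on pairs. Splitting a four-element set in two ways gives $g_{ja}+g_{kb}=g_{jb}+g_{ka}$.

It follows that $\beta_j:=(g_{jk}+g_{ja}-g_{ka})/2$ does not depend on $k,a$, and that $g_{jk}=\beta_j+\beta_k$. Therefore $g(S)=\sum_{j\in S}\beta_j$, which is affine. Combining the two values of $\eta_l$ gives (101) on each parity class.

Within a class take $Q$ parametrized by $\eta_j=\eta_k=t$, $\eta_a=t'$ and $\eta_b=\pm t'$. Both signs are available by a suitable choice of the fixed coordinates. Now (b) gives $q_{ja}\pm q_{jb}=q_{ka}\pm q_{kb}$, so again $q_{ja}=q_{ka}$.

On the class $\chi=\pm1$, then, $X$ agrees with a polynomial $X^\pm=\text{affine}+\langle q^\pm,\eta\rangle\eta$. The identity

$$X=\tfrac12(X^++X^-)+\tfrac12\chi\,(X^+-X^-)$$

finishes the proof. ∎

**Proof of Lemma 4.** We work on one fiber in adapted coordinates. This suffices because $\pi$ may be chosen separately on each fiber. Write $\mathbb E$ for the average over $\eta$.

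Choose an index $l_J$ in each nonempty $J\in\mathcal J$. In the deep case set

$$A(s)z=-z_0-\sum_{J\in\mathcal J\setminus\{\emptyset,[m]\}}\chi_{J\setminus\{l_J\}}\,z_{l_J}.\tag{102}$$

In the shallow case split $J_1$ into $r/5$ groups of five. There are $2^{r/5-4}\ge n$ unions of groups that contain the first two groups and omit the last two. Choose distinct such unions $T_1,\dots,T_n$, and add to (102) the term

$$\sum_{l=1}^n\chi_{T_l}\,(z_l-\eta_lz_0),$$

which vanishes at $z=p_s$. In both cases $A\in P_{3r-1}$, and $A(s)p_s=f(s)$ by (2). Write $A_l$ for the coefficient of $z_l$.

Let $X$ be as in Lemma 3, and let $\pi$ have degree at most $r-1$. By (1), the affine part of $X$ contributes nothing to $\Lambda_\pi$. Applying $A$ to the displacement $\langle q,\eta\rangle\eta$ gives $\langle q,\eta\rangle(f-A_0)$, and (1) removes the term with $A_0$ as well. Since $\chi f=1-16\cdot\mathbf 1_D$,

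$$\mathbb E[\pi\chi\,AX]=\mathbb E\big[\pi\,(1-16\cdot\mathbf 1_D)\langle q,\eta\rangle\big]+\sum_{l=1}^n\mathbb E[\pi A_lY_l].\tag{103}$$

*Property 1.* Take $\pi=1$. Every monomial of $1-16\cdot\mathbf 1_D$ has degree at least $r$, so the first term vanishes. In the deep case $Y=0$. In the shallow case every monomial of $A_1,\dots,A_n$ has degree at least ten, while $Y$ has degree at most two. So the second term vanishes too.

*Property 2.* For $\pi\in\Pi$, the first term of (103) is $\mathbb E[\pi\langle q,\eta\rangle]$.

We first show that $Y=0$ in the shallow case. For $l\in[n]$ and $S\subset[m]$ with $|S|\le2$, take

$$\pi=\chi_S\,(\chi_{T_l}-\chi_{J_1\setminus T_l}).$$

This function vanishes on $D$, and its monomials have degrees between $8$ and $r-8$. Thus $\pi\in\Pi$, and the first term of (103) vanishes.

A monomial $\chi_T$ of $A_1,\dots,A_n$ can contribute to the second term only if $T$ is within Hamming distance four of $T_l$ or of $J_1\setminus T_l$. We check the possibilities.

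- Distinct sets $T_l$ and $T_{l'}$ are at distance at least five.
- The set $J_1\setminus T_l$ is at distance at least ten from every $T_{l'}$.
- Each $J\setminus\{l_J\}$ meets $J_1$ in either no elements or at least $r-1$. It is therefore at distance at least nine from both sets.

Only the monomial $\chi_{T_l}$ of $A_l$ contributes, and (103) equals $\mathbb E[\chi_SY_l]$. By hypothesis all these coefficients vanish, so $Y=0$.

In both cases we may now take $\pi=\eta_l-\chi_{J_t\setminus\{l\}}$, where $J_t$ is the block containing $l\in[m]$. This function belongs to $\Pi$. Since $r-1\ge2$, expression (103) equals $q_l$. Hence $q=0$ and $X$ is affine. ∎

The proof of Lemma 5 uses an auxiliary lemma. The *slope* of a neuron at a site is the derivative of $\sigma_\alpha$ at its pre-activation there.

**Lemma 100 (Gates).** *Let $g$ be a function of $(\xi,\eta_J)$ and let $\phi$ be a continuous function of $z$. Suppose that, near the sites, a layer can use linear combinations of $\phi$ and affine functions of $z$ as pre-activations. Then a linear combination of $2^{4+|J|}$ of its neurons equals $g(s)\phi(z)$ near each $p_s$. These neurons have nonzero pre-activations at all sites, and their slopes lie in $P_{|J|}$. Only one nonconstant affine function is needed.*

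*Proof.* Choose a linear functional $t$ whose value at $p_s$ is an injective function of $(\xi,\eta_J)$. For $\beta$ not among these values and $B$ large,

$$\sigma_\alpha\big(B(t-\beta)+\phi\big)-\sigma_\alpha\big(B(t-\beta)\big)=\sigma_\alpha'\big(t(p_s)-\beta\big)\,\phi$$

near each $p_s$. Take one $\beta$ below all the values and one in each gap between them. Since $\alpha\ne1$, the resulting $2^{3+|J|}$ step functions span all functions of $(\xi,\eta_J)$. ∎

**Proof of Lemma 5.** Call a function *regular of degree $k$* if it has the form $G(s)z$ near each $p_s$, for a field of functionals $G\in P_k$. Such a function is a sum of terms

$$\mathbf 1_{\{\xi=\xi^0\}}\,\chi_J(\eta)\,\phi(z),\qquad|J|\le k,$$

with $\phi$ linear. By Lemma 100, one layer computes it using $2^{O(m)}$ gates with slopes in $P_k$.

Put $\kappa=(1-\alpha)/2$ and $\lambda_\psi=(1+\alpha)/2+\kappa\varepsilon_\psi$. For $\psi\in W_K$ and small perturbations,

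$$\sigma_\alpha(\psi'(p'_s))=\lambda_\psi(s)\,\psi'(p'_s)+\kappa\,\mathbf 1_K(s)\,c_\psi(s).\tag{104}$$

Let $g_K$ be the function that agrees with $\chi$ on $K$ and has the form $\pm\eta_a\eta_b$ in the deep case, or $\pm1$ in the shallow case. We build a head that, near each $p_s$, computes

$$A(s)z-\frac M\kappa\sum_K\sum_{\psi\in W_K}g_K(s)\Big(\sigma_\alpha(\psi(z))-\lambda_\psi(s)\psi(z)\Big).\tag{105}$$

*Shallow case.* Use one neuron for each wall. By Lemma 1, the rest of (105) is regular of degree $3r-1$, so gates in the same layer compute it. The total width is $2^{O(m)}n=n^{O(1)}$.

*Deep case.* Write (105) as $\sum_{|J|\le2}\chi_J\phi_J$. Here each $\phi_J$ is a linear combination of wall neurons plus a regular function of degree $3r-3$. The first layer consists of the walls and of gates with slopes in $P_{3r-3}$. It supplies the $\phi_J$ and the affine functions required by Lemma 100. The second layer performs the multiplications by $\chi_J$, using gates with slopes in $P_2$. Since $m=12$, the widths are $O(n)$ and $O(1)$.

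In either case, give each surplus neuron zero incoming and outgoing weights and bias one. Its slope is constant.

Now perturb all parameters. Every neuron other than a wall keeps its slope at every site. The output is therefore

$$h'_0(s)+\sum_jh'_j(s)\,\sigma_\alpha\big(\phi'_j(p'_s)\big),$$

where $j$ ranges over the first hidden layer and the $\phi'_j$ are its pre-activations. The coefficients $h'_0,h'_j$ depend continuously on $\theta'$. They are constants in the shallow case and lie in $P_2$ in the deep case. At $\theta$, the coefficient of a wall in $W_K$ is $-Mg_K/\kappa$.

Substitute (104) for each wall, and slope times pre-activation for each other neuron. This gives (4). The degree of $A'$ is at most $3r-1$ in the shallow case and at most $2+(3r-3)$ in the deep case. Comparison with (105) gives the stated values at $\theta$. ∎

**Proof of Theorem 4.** At $(p,\theta)$ the output is $f$, so the loss is $16\mu|D|=\mu|I|$.

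Choose $0<\delta\le1/2$ such that $(1+\delta)\mu\le\mu_s$ off $D$, and define the seminorm

$$h(X):=\max\{-\Lambda_\pi(X):\ \pi\in\Pi,\ \max_s|\pi(s)|\le\delta\}.$$

Both $h$ and $w$ vanish on $P_1$. By Lemma 4 and finite dimensionality, there are constants $c_0,C_0>0$, independent of $M$, such that

$$|\Lambda_1(X)|\le C_0\,w(X),\qquad h(X)+w(X)\ge c_0\|X\|.\tag{106}$$

Fix $M=12(C_0+1)$. Consider a small perturbation $(p+X,\theta')$, and let $\pi$ attain the maximum defining $h(X)$.

The function $\pi$ vanishes on $D$ and has degree less than $r$. Since $16\cdot\mathbf 1_D=\sum_{J\in\mathcal J}\chi_J$, this gives

$$\sum_s\pi(s)=16\sum_{s\in D}\pi(s)=0.$$

Moreover, $0\le\mu(1+\pi(s))\le\mu_s$ at every site. Therefore

$$\frac{H(p',\theta')}\mu\ \ge\ \sum_s(1+\pi)\big(1-\chi F_{\theta'}(p'_s)\big)=|I|-\sum_s(1+\pi)\,\chi\,F_{\theta'}(p'_s).\tag{107}$$

Insert (4) and treat its two terms separately.

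For the first term, write $p'$ as an element of $P_1$ plus a remainder of norm $\|X\|$. The contribution of the element of $P_1$ vanishes exactly by (1), because $(r-1)+(3r-1)+1=4r-1$. On the remainder, replacing $A'$ by $A$ costs $o(1)\|X\|$. Thus

$$-\sum_s(1+\pi)\,\chi\,A'(s)p'_s=-\Lambda_1(X)+h(X)+o(1)\|X\|.$$

For the second term, each charge $c_\psi(s)\ge0$ enters (107) with coefficient $(1+\pi)\chi g'_\psi$. For small perturbations this coefficient is at least $M/3$. By Lemma 2 and (3), the charges contribute at least

$$\frac M4\mathcal A\ \ge\ (C_0+1)\,w(X)-o(1)\|X\|.$$

Combining these estimates with (106) yields

$$\frac{H(p',\theta')}\mu-|I|\ \ge\ h(X)+w(X)-o(1)\|X\|\ \ge\ (c_0-o(1))\,\|X\|.$$

The right side is nonnegative on a neighborhood of $(p,\theta)$, which proves the theorem. ∎
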